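# A Sharp $d\log d$ Threshold for the Sample EM Algorithm in Mixture of Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-reduced EM algorithm of Zhu et al. (2017) is analyzed under a first-order stability condition on the *sample* Q-function. We ask how many observations this condition needs, and what happens to EM when it fails. For the symmetric mixture of two linear regressions at any fixed signal-to-noise ratio, we show that the local stability constant exceeds its population value by $2d\log N/N$, or by $4s\log(d/s)\log N/N$ along $s$-sparse directions. The resulting threshold $N^*=2d\log d/J$, where $J$ is the Fisher information orthogonal to the signal, is a phase transition of the likelihood. Above it, EM without resampling converges to the maximum likelihood estimator from almost every start, and we determine its asymptotic linear rate. At $N=\lambda N^*$ with $\lambda<1$, EM has $\exp(d^{1-\lambda+o(1)})$ separated attracting fixed points. All of them lie within statistical error of the true parameter.

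## 1. Introduction

Finite sample guarantees for the expectation-maximization (EM) algorithm (Dempster et al., 1977) usually compare it with a population iteration (Balakrishnan et al., 2017; Wang et al., 2014; Yi & Caramanis, 2015). They show that the iterates enter a small ball around the true parameter, but do not describe what happens inside that ball.

Zhu et al. (2017) instead impose first-order stability directly on the sample Q-function, expecting it to be inherited from the population once the sample is large. Their experiments also track the distance from the iterates to the algorithm's own output. This raises a question: *at what sample size is stability inherited, and does EM still have a unique limit before that point?*

We answer it for their mixture of linear regression model. Our contributions are as follows.

- We compute the sample stability constant to first order, in both the dense and the sparse regime. It contains a factor $\log N$ that has no population counterpart.
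- We prove that above $N^*=2d\log d/J$ the maximum likelihood estimator (MLE) is the only local maximum up to sign. EM converges to it at linear rate $1-J+2d\log N/N+o(1)$. The variance-reduced algorithm, without truncation, comes arbitrarily close to this rate with mini-batches of size one.
- We prove that the constant $2/J$ is sharp and determine the exponent of the number of local maxima below it. Even when $N/d$ is an arbitrarily large constant, there are exponentially many.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $v$ in magnitude. $\mathcal B(r;\beta)$ is the closed ball of radius $r$ around $\beta$. For $g\sim N(0,I_d)$, put $\omega_s=\mathbb E\|g\|_{(s)}^2\asymp s\log(ed/s)$. Thus $\omega_d=d$, and $\omega_s\sim2s\log(d/s)$ when $s=o(d)$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on the signal-to-noise ratio and on fixed parameters such as $\epsilon$.

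## 2. Related Work

For mixture of linear regression, Balakrishnan et al. (2017) proved local convergence of EM. Kwon et al. (2019) classified the population fixed points and proved global convergence with resampling. Kwon et al. (2021) removed resampling: at a fixed signal-to-noise ratio and $N\gtrsim d\log^2N$, their iterates reach a ball of radius $O(\sqrt{d\log^2N/N})$. Wang et al. (2023) treat a penalized sparse version without resampling. These results do not identify the limit of the iterates.

Luo & Hashemi (2026) note that the global maximizer is asymptotically unique up to sign, which leaves local maxima open. Wu & Zhou (2019) prove convergence of EM to the MLE for a symmetric Gaussian mixture. There the loss has bounded curvature, so the mechanism studied here is absent.

For general nonconvex losses, Mei et al. (2018) show under regularity assumptions that order $d\log d$ samples suffice to transfer stationary points from the population to the sample. Maillard et al. (2026) and Montanari & Saeed (2026) study the disappearance of spurious minima when $N/d$ is constant. In our model, no sufficiently large constant ratio removes them.

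The closest argument to ours is due to Liu et al. (2023). They show that the quartic phase retrieval loss is not locally convex when $N=o(d\log d)$, by testing the Hessian along the covariate of an extreme observation. We borrow this test direction. Nonconvexity alone does not produce additional local optima, and constructing and counting them is the main work below. We also use the leave-one-out method (El Karoui et al., 2013) and the variational lower bound underlying EM (Neal & Hinton, 1998).

## 3. Methodology

### 3.1. Background

We observe $N$ independent copies $(x_i,y_i)$ of
$$x\sim N(0,\Sigma),\qquad y=Z\,x^\top\beta^*+V,$$
where $Z$ is a uniform sign, $V\sim N(0,\sigma^2)$, the variables $x,Z,V$ are independent, and $\sigma$ is known. We take $\Sigma=I$ and $\sigma=1$. The likelihood and exact EM are equivariant under linear changes of coordinates, so Theorems 4.4 and 4.6 hold for every $\Sigma\succ0$ in the norm $\|\Sigma^{1/2}\cdot\|/\sigma$.

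The signal-to-noise ratio $\xi=\|\beta^*\|>0$ is fixed, and $\mathbf e=\beta^*/\xi$. The likelihood and the algorithms are even in each $y_i$. We may therefore assume
$$y_i=u_i+v_i,\qquad u_i=x_i^\top\beta^*,\qquad v_i\sim N(0,1).$$
Up to a constant, the log-likelihood is
$$\ell(\beta)=\sum_{i=1}^N\ell_i(x_i^\top\beta),\qquad \ell_i(h)=\log\cosh(y_ih)-\frac{h^2}2.$$
Put $w(y,h)=y^2\operatorname{sech}^2(yh)$. Then $\ell_i''(h)=w(y_i,h)-1$ and $0\le w(y,h)\le\min(y^2,h^{-2})$. The Fisher information in any direction orthogonal to $\beta^*$ is
$$J=1-\mathbb E\,w(y_1,u_1)\in(0,1).$$
It depends only on $\xi$.

### 3.2. The Algorithms

The sample Q-function has gradient
$$\nabla_1Q_N(\beta;\beta')=\frac1N\sum_ix_i\big\{y_i\tanh(y_ix_i^\top\beta')-x_i^\top\beta\big\}.$$
Let $X$ be the design matrix and $\widehat\Sigma=X^\top X/N$. The EM operator is
$$M_N(\beta)=\beta+\widehat\Sigma^{-1}\nabla\ell(\beta)/N.$$

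We also consider the algorithm VRSGEM of Zhu et al. (2017), with mini-batch size one and no truncation. An outer iteration starts at a snapshot $\beta^{(0)}=\beta'$ and repeats
$$\beta^{(t+1)}=\beta^{(t)}+\eta\big\{\nabla\ell(\beta')/N-x_ix_i^\top(\beta^{(t)}-\beta')\big\},$$
with a fresh uniform index $i$ each time. The number of steps is uniform on $\{1,\dots,T\}$. Both algorithms leave every stationary point of $\ell$ fixed.

### 3.3. The Mechanism

The following heuristic guides the proofs. Consider an observation with $u_i\approx0$ and a large noise value. In the direction $x_i/\|x_i\|$, it contributes curvature about $y_i^2d$, while the other observations contribute about $-JN$. If $y_i^2>JN/d$, either choice of its latent label pulls the fit far enough to confirm that choice. Roughly $Ne^{-JN/(2d)}$ observations have this property.

## 4. Main Theoretical Results

### 4.1. Sample First-Order Stability

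**Condition 4.1** (Zhu et al., 2017, Condition 4.3). For all $\beta\in\mathcal B(\delta;\beta^*)$,
$$\|\nabla_1Q_N(\beta^*;\beta)-\nabla_1Q_N(\beta^*;\beta^*)\|\le\gamma\|\beta-\beta^*\|.$$

To cover the high-dimensional regime, let $\gamma_s(\delta)$ be the smallest valid constant when $\beta-\beta^*$ is $s$-sparse and the left side is measured in $\|\cdot\|_{(s)}$. The case $s=d$ is Condition 4.1, and any valid $\gamma$ is at least $\gamma_s(\delta)$. Define
$$\rho_s=1-J+\frac{2\omega_s\log N}{N}.$$

**Theorem 4.2.** Suppose $1\le s\le d$ and $N/\omega_s\to\infty$. For each fixed $\delta\in(0,1]$, w.h.p.
$$(1-o(1))\rho_s\le\gamma_s(\delta)\le(1+o(1))\rho_s+C\delta,$$
where $C$ depends only on $\xi$.

**Remark 4.3.** The concavity parameter of $Q_N$ along $s$-sparse directions is $\mu=1+o(1)$, and the theory of Zhu et al. (2017) requires at least $\gamma<\mu$. For $s=o(d)$, this forces
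$$N\ge(4/J-o(1))\,s\log(d/s)\log N,$$
however small the ball is. This logarithm has nothing to do with resampling.

### 4.2. Implications for the Likelihood and for EM

In the dense regime, $\rho_d$ crosses one at $N\sim2d\log d/J$. The next results show that the likelihood changes at the same point.

**Theorem 4.4.** Suppose $N\ge(2+\epsilon_0)d\log d/J$ for a fixed $\epsilon_0>0$. For every $\epsilon>0$ there is a constant $\delta>0$ such that the following hold w.h.p.

1. The only local maxima of $\ell$ are the MLEs $\pm\widehat\beta$. EM converges to one of them from Lebesgue-almost every start.
2. With the sign chosen so that $\widehat\beta$ is near $\beta^*$, every $\beta\in\mathcal B(\delta;\beta^*)$ satisfies $\|M_N(\beta)-\widehat\beta\|\le(\rho_d+\epsilon)\|\beta-\widehat\beta\|$.
3. The Jacobian of $M_N$ at $\widehat\beta$ has spectral radius $\rho_d+o(1)$.

**Corollary 4.5.** In Theorem 4.4, let $\epsilon$ be sufficiently small. Run VRSGEM with $\eta=\epsilon^2/R$ and $T=\lceil R/\epsilon^4\rceil$, where $R=\max_i\|x_i\|^2$. W.h.p. over the data, its snapshots satisfy
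$$\|\beta_l-\widehat\beta\|\le(\rho_d+6\epsilon)^l\,\delta/2\quad\text{for all }l$$
with probability at least $1-2\|\beta_0-\widehat\beta\|/\delta$ over the algorithm's randomness.

Let $\mathcal N$ be the largest number of local maxima of $\ell$ that are pairwise at least $1/N$ apart.

**Theorem 4.6.** Suppose $\alpha=N/d\to\infty$, and fix $\epsilon\in(0,1]$. The following hold w.h.p.

1. $\log(\mathcal N/2)\le d\,e^{-(1-\epsilon)J\alpha/2}\log N$.
2. $\log\mathcal N\ge d\,e^{-(1+\epsilon)J\alpha/2}$, provided the right side is at least one.
3. Each local maximum attracts EM from a neighborhood, and only one pair is global. Every local maximum $\beta$ satisfies $\min_\pm\|\beta\mp\beta^*\|^2=(1+o(1))\,d/(JN)$.

In particular, if $N\sim2\lambda d\log d/J$ with $\lambda\in(0,1)$, then w.h.p.
$$\mathcal N=\exp\big(d^{\,1-\lambda+o(1)}\big).$$

**Corollary 4.7.** For every sufficiently large fixed ratio $\alpha=N/d$ and all large $d$, we have $\mathcal N\ge\exp(e^{-J\alpha}d)$ with probability at least $0.99$.

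*Proof.* Otherwise there are failing instances with $\alpha_k\to\infty$ and $d_k\ge e^{J\alpha_k}$. They contradict part 2 with $\epsilon=1$. ∎

**Remark 4.8.** Estimation error does not detect the transition, because all the local maxima are equally accurate to first order. What changes is whether the limit of EM, and the labels it assigns, are determined by the data up to sign.

## 5. Proofs of the Main Results

### 5.1. Population and Concentration Lemmas

Let $\bar\ell=\mathbb E\ell/N$ and $W(\beta)=\mathbb E[w(y,x^\top\beta)xx^\top]$, so that $\nabla^2\bar\ell=W-I$. Part (b) of the next lemma is essentially due to Kwon et al. (2019).

**Lemma 5.1.** (a) We have $0<J<1$ and $0\preceq W(\beta^*)\preceq(1-J)I$, and $W(\beta^*)$ acts as $1-J$ on $\mathbf e^\perp$. Also, $W$ is $C$-Lipschitz.

(b) For fixed $\delta,C_0>0$ there is $c>0$ with the following property. If $\|\beta\|\le C_0$, $\min_\pm\|\beta\mp\beta^*\|\ge\delta$ and $\|\nabla\bar\ell(\beta)\|\le c$, then $\mathbf e^\top W(\beta)\mathbf e\ge1+c$.

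*Proof.* (a) Let $\varphi$ be the standard normal density. Given $u$, the symmetrized density of $y$ is $\varphi(y)e^{-u^2/2}\cosh(yu)$. Hence
$$\mathbb E[w(y,u)\mid u]=e^{-u^2/2}\int y^2\operatorname{sech}(yu)\varphi(y)\,dy.$$
This is positive, equals one at $u=0$, and strictly decreases in $|u|$. It is therefore negatively correlated with $u^2$. Since the projection of $x$ on $\mathbf e^\perp$ is independent of $(u,y)$, the claims about $W(\beta^*)$ follow. Lipschitz continuity follows from $|\partial_hw|\le|y|^3$ and Hölder's inequality.

(b) Put $h=x^\top\beta$, $x_{\mathbf e}=x^\top\mathbf e$ and $\zeta(t)=\tanh t+t\operatorname{sech}^2t$. Gaussian integration by parts gives
$$\nabla\bar\ell(\beta)=\mathbb E\zeta(yh)\,\beta^*-\{1-\mathbb Ew(y,h)\}\,\beta.$$
Let $\beta$ be stationary.

If $\beta^\top\beta^*\ne0$, then $y$ and $h$ are correlated Gaussians. As $\zeta$ is odd and positive on $(0,\infty)$, we get $\mathbb E\zeta(yh)\neq0$, so $\beta=t\mathbf e$. The map $t\mapsto\mathbb E[yx_{\mathbf e}\tanh(tyx_{\mathbf e})]$ is odd, is strictly concave for $t>0$, and fixes $\xi$. Thus $\beta=\pm\beta^*$.

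If $0\ne\beta\perp\beta^*$, then $\mathbb Ew(y,h)=1$ and $h$ is independent of $(x_{\mathbf e},y)$. With $p$ the density of $h$,
$$\mathbb E[w(y,h)\mid y]=|y|\int\operatorname{sech}^2(t)\,p(t/|y|)\,dt.$$
Both this function and $\mathbb E[x_{\mathbf e}^2\mid y]$ strictly increase in $|y|$ and have mean one. Hence $\mathbf e^\top W(\beta)\mathbf e>1$. Finally, $\mathbf e^\top W(0)\mathbf e=1+3\xi^2$.

Both $\|\nabla\bar\ell\|$ and $\mathbf e^\top W\mathbf e$ are continuous functions of $(\mathbf e^\top\beta,\|\beta\|)$ that do not depend on $d$. Compactness gives $c$. ∎

Write $\omega=\omega_s$, $\alpha=N/\omega$ and $K=\log\alpha$. Call observation $i$ *heavy* if $|y_i|>K$, and *light* otherwise. Let $H$ be the set of heavy indices and $X_H$ the corresponding rows of $X$.

**Lemma 5.2.** Suppose $\alpha\to\infty$. W.h.p. the following hold uniformly over $s$-sparse unit vectors $\nu$ and over $\beta\in\mathcal B(3+3\xi;\beta^*)$ with $\beta-\beta^*$ $s$-sparse.

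(a) $\nu^\top\widehat\Sigma\nu=1+O(\alpha^{-1/2})$.

(b) $\sum_{i\in H}(1+u_i^2+y_i^2)\le\omega\alpha^{-6}$ and $\|X_H\nu\|^2\le(1+o(1))\omega$.

(c) $N^{-1}\sum_{i\notin H}w(y_i,x_i^\top\beta)(x_i^\top\nu)^2=\nu^\top W(\beta)\nu+o(1)$.

(d) If $s=d$, then $\|\nabla\ell(\beta)/N-\nabla\bar\ell(\beta)\|=o(1)$, and $\|x_i\|^2=(1+o(1))d$ for all $i\in H$.

*Proof.* We use the following bounds for an $m\times d$ standard Gaussian matrix $G$ (Gordon, 1988; Davidson & Szarek, 2001). With probability at least $1-3e^{-t^2/2}$,
$$\sqrt{m-1}-\sqrt\omega-t\le\|G\nu\|\le\sqrt m+\sqrt\omega+t$$
for all such $\nu$, and, if $m\le d$, all $m$ singular values of $G$ are at least $\sqrt d-\sqrt m-t$. Taking $t=\omega^{1/4}$ gives (a).

The sum in (b) has mean at most $CNe^{-cK^2}=o(\omega\alpha^{-6})$, so Markov's inequality applies. Condition on all $(u_i,v_i)$ and resample the components along $\mathbf e$. This writes $X_H=G+r\mathbf e^\top$ with $G$ standard Gaussian and $\|r\|^2=o(\omega)$ w.h.p. The Gaussian bounds give the rest of (b) and the second claim in (d).

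Let $[t]$ denote $t$ clipped to $[-K,K]$, and consider the functions
$$[x^\top\nu]^2,\qquad \mathbf 1_{|y|\le K}\,w(y,x^\top\beta)[x^\top\nu]^2,\qquad \mathbf 1_{|y|\le K}\,y\tanh(yx^\top\beta)[x^\top\nu].$$
They are bounded by $K^4$ and are $CK^5$-Lipschitz in $(x^\top\nu,x^\top\beta)$. An $\alpha^{-1}$-net for $(\nu,\beta-\beta^*)$, built support by support, has at most $e^{C\omega\log\alpha}$ points. Apply Hoeffding's inequality on the net and (a) off the net. All three empirical means are then uniformly within $\alpha^{-1/3}$ of their expectations.

Together with (a), this bounds the empirical mean of $(x^\top\nu)^2-[x^\top\nu]^2$ by $C\alpha^{-1/3}$. Since $K|t-[t]|\le t^2-[t]^2$, removing the clipping costs $O(K^2\alpha^{-1/3})=o(1)$. The population truncation errors are also $o(1)$, as is the heavy contribution to $\nabla\ell/N$ when $s=d$, by (b). This proves (c) and (d). ∎

### 5.2. Proof of Theorem 4.2

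W.h.p. $\max_i|v_i|\le\sqrt{2\log N}$. Write $\Delta=\beta-\beta^*$ and $h_i=x_i^\top\Delta$. The difference in Condition 4.1 equals $A\Delta$, where
$$A=\frac1N\sum_i\bar w_ix_ix_i^\top,\qquad\bar w_i=\int_0^1w(y_i,u_i+th_i)\,dt.$$
There are three cases.

- If $|u_i|\le1$, then $\bar w_i\le(1+|v_i|)^2$.
- If $|u_i|>1$ and $|h_i|\le|u_i|/2$, then $\bar w_i\le4$.
- Otherwise, $\bar w_i\le2|y_i|/|h_i|\le4+4|v_i|$.

So $\max_i\bar w_i\le(2+o(1))\log N$. Lemma 5.2(b,c) gives $\nu^\top A\nu\le(1+o(1))\rho_s+C\delta$ for all $s$-sparse unit $\nu$. Since $A\succeq0$, Cauchy–Schwarz yields the upper bound.

For the lower bound, let $\Delta\to0$ along $\nu$ to get
$$\gamma_s(\delta)\ge\frac1N\sum_iw(y_i,u_i)(x_i^\top\nu)^2.$$
Fix $\epsilon\in(0,1)$. W.h.p. some $j$ has $|u_j|\le1/\log N$ and $v_j^2\ge(2-\epsilon)\log N$. Take the first such $j$. Then $w(y_j,u_j)\ge(2-\epsilon-o(1))\log N$.

Write $x_j=g+O_P(1)\mathbf e$ with $g$ standard Gaussian, and let $\nu$ be the normalized restriction of $g$ to its $s$ largest entries. Gaussian concentration gives $(x_j^\top\nu)^2=(1+o(1))\omega$. Invariance under signed permutations gives $\mathbb E(\mathbf e^\top\nu)^2=1/d$, so the light observations contribute $1-J+o(1)$.

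If $j\in H$, it adds at least $(2-\epsilon-o(1))\omega\log N/N$. If $j\notin H$, then $\log N\le CK^2$, so $\omega\log N/N=o(1)$ and nothing needs to be added. Let $\epsilon\downarrow0$. ∎

### 5.3. Localization

From now on $s=d$ and $\alpha=N/d\to\infty$. Write $\mathcal B=\mathcal B(\delta;\beta^*)$ for a sufficiently small constant $\delta<\xi$.

**Lemma 5.3.** W.h.p. every local maximum lies in $\mathcal B\cup(-\mathcal B)$. If $N\ge2d$, then almost surely the global maximizer is unique up to sign, each local maximum attracts EM from a neighborhood, and EM converges to a local maximum from almost every start.

*Proof.* Stationarity implies $\|X\beta\|\le\|y\|$, so w.h.p. every stationary point has $\|\beta\|\le2+2\xi$. At one outside $\pm\mathcal B$, Lemmas 5.2(d) and 5.1(b) give $\mathbf e^\top W(\beta)\mathbf e\ge1+c$. The heavy weights are nonnegative, so Lemma 5.2(a,c) gives $\mathbf e^\top\nabla^2\ell(\beta)\mathbf e>0$.

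Now fix $X$ in general position, and take $y$ with nonzero entries. For $\beta\ne0$, at least $d$ of the numbers $x_i^\top\beta$ are nonzero. The vectors $\partial_{y_i}\nabla\ell=\zeta(y_ix_i^\top\beta)x_i$ therefore span $\mathbb R^d$. By the parametric form of Sard's theorem, all nonzero stationary points are nondegenerate for almost every $y$. So is the origin, since $\det\nabla^2\ell(0)$ is a nonzero polynomial in $y$. In particular, there are finitely many stationary points.

The function $y\mapsto\max_\beta\ell$ is convex, hence differentiable almost everywhere. At such a $y$, all maximizers share the values $h_i\tanh(y_ih_i)$, where $h_i=x_i^\top\beta$, and thus share $|h_i|$. The sum or the difference of two maximizers is then orthogonal to $d$ of the $x_i$, and so vanishes.

An EM step raises $\ell$ by at least $\|X(M_N(\beta)-\beta)\|^2/2$. The iterates are bounded and their steps tend to zero, so they converge to one of the finitely many stationary points. The Jacobian $\widehat\Sigma^{-1}N^{-1}\sum_iw(y_i,x_i^\top\beta)x_ix_i^\top$ has positive eigenvalues everywhere. All are below one at a local maximum, and one exceeds one at any other stationary point.

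For a $C^1$ map with everywhere nonsingular Jacobian, the starts converging to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019). This finishes the proof. ∎

Let $\ell^\circ$ be the sum of the light terms of $\ell$. Let $\beta^\circ$ maximize it over $\mathcal B$, and put $\mathcal B^\circ=\mathcal B(\alpha^{-2};\beta^\circ)$. Maximizers are always chosen measurably.

Let $\mathcal F$ be generated by all $(u_i,v_i)$ and the light $x_i$. Choose an $\mathcal F$-measurable unit vector $\mathbf f\perp\mathbf e$ with $\beta^\circ\in\operatorname{span}(\mathbf e,\mathbf f)$. Given $\mathcal F$, the projections of the heavy $x_i$ on $\mathbf e^\perp$ are independent standard Gaussians.

**Lemma 5.4.** W.h.p. $\|\beta^\circ-\beta^*\|^2=(1+o(1))/(J\alpha)$, and the following holds. Modify $\ell$ by deleting any heavy terms and replacing any other heavy $\ell_i$ by $C^1$ functions $\ell_i^\dagger$ with $|(\ell_i^\dagger)'(h)+h|\le2|y_i|$. Then every stationary point in $\mathcal B$, and every maximizer over $\mathcal B$, of the modified function lies in $\mathcal B^\circ\subset\operatorname{int}\mathcal B$.

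*Proof.* On $\mathcal B$ we have $\nabla^2\ell^\circ/N=W-I+o(1)\preceq-(J/2)I$. The score $\ell_i'(u_i)$ has mean zero given $u_i$, and variance $J$ by the information identity.

Given all $(u_i,v_i)$, the projection of $\nabla\ell(\beta^*)$ on $\mathbf e^\perp$ is isotropic Gaussian with variance $\sum_i\ell_i'(u_i)^2=(1+o(1))NJ$. Its $\mathbf e$-component is $O_P(\sqrt N)$, and the heavy terms contribute $O(d\alpha^{-3})$. Thus $\nabla\ell^\circ(\beta^*)/N$ has norm $(1+o(1))\sqrt{J/\alpha}$ and is asymptotically orthogonal to $\mathbf e$.

Strong concavity places $\beta^\circ$ within $O(\alpha^{-1/2})$ of $\beta^*$. The first claim now follows from
$$\{I-W(\beta^*)+o(1)\}(\beta^\circ-\beta^*)=\nabla\ell^\circ(\beta^*)/N.$$

Let $\beta=\beta^\circ+\Delta$ be a point as in the statement. The modified gradient at $\beta$ has nonnegative inner product with $\Delta$. Dropping the terms $-(x_i^\top\Delta)^2$ for $i\in H$ gives
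$$\tfrac12JN\|\Delta\|^2\le\big(2\|y_H\|+\|X_H\beta^\circ\|\big)\|X_H\|\,\|\Delta\|.$$
Since $\mathbb E[\|X_H\beta^\circ\|^2\mid\mathcal F]\le C\sum_H(1+u_i^2)$, w.h.p. $\|X_H\beta^\circ\|^2\le d\alpha^{-4}$. Hence $\|\Delta\|\le C\alpha^{-3}$. ∎

Lemmas 5.3 and 5.4 prove part 3 of Theorem 4.6.

### 5.4. A Concave Surrogate

Put $\tau=\sqrt{J\alpha}$ and fix $\epsilon\in(0,1/20)$. Take $\delta\le\epsilon$ so small that $\|W(\beta)-W(\beta^*)\|\le\epsilon J/2$ on $\mathcal B$. Partition $H$ as follows:

- $H_1$ contains the indices with $|v_i|>(1-4\epsilon)\tau$ or $|u_i|>\alpha^{2/3}$.
- $H_2$ contains the remaining indices with $|u_i|\le3\epsilon\tau$.
- $H_3$ contains the rest.

Let $\phi(h)=|h|$ for $|h|\ge1$, and $\phi(h)=(1+h^2)/2$ otherwise. Define $\widetilde\ell(\beta)=\sum_i\widetilde\ell_i(x_i^\top\beta)$, where
$$\widetilde\ell_i(h)=\begin{cases}-h^2/2,&i\in H_1,\\ \log\cosh(y_i\phi(h))-h^2/2,&i\in H_3,\\ \ell_i(h),&\text{otherwise.}\end{cases}$$
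For heavy $i$, the function $\widetilde\ell_i+h^2/2$ is convex, $C^1$ and piecewise $C^2$. Its second derivative is at most
$$\Lambda=\max\Big\{\max_{H_2}y_i^2,\ 4+\max_{H_3}|y_i|\Big\}\le(1-\epsilon)^2\tau^2.$$
Lemma 5.2 therefore gives, on $\mathcal B$,
$$0\preceq\widehat\Sigma+\nabla^2\widetilde\ell/N\preceq\{1-J+\epsilon J/2+\Lambda/\alpha+o(1)\}I.\tag{5.1}$$
So $\widetilde\ell$ is $\epsilon JN$-strongly concave on $\mathcal B$. Its maximizer $\widetilde\beta$ there is interior by Lemma 5.4.

Let $\beta^{-j}$ maximize $\sum_{i\ne j}\widetilde\ell_i(x_i^\top\beta)$ over $\mathcal B$. It is independent of observation $j$. For $\Delta_j=\widetilde\beta-\beta^{-j}$, strong concavity and the optimality of $\beta^{-j}$ give
$$\epsilon JN\|\Delta_j\|^2\le\langle\nabla\widetilde\ell(\beta^{-j}),\Delta_j\rangle\le\widetilde\ell_j'(x_j^\top\beta^{-j})\,x_j^\top\Delta_j.$$
Consequently, for $j\in H$,
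$$|x_j^\top\Delta_j|\le C\alpha^{-1}\,|\widetilde\ell_j'(x_j^\top\beta^{-j})|.\tag{5.2}$$

Define the exceptional set
$$S_0=H_1\cup\{j\in H:|x_j^\top(\beta^{-j}-\beta^*)|>\epsilon\tau\}.$$
By Gaussian tail bounds and $\delta\le\epsilon$,
$$\mathbb P(j\in S_0)\le6e^{-(1-8\epsilon)\tau^2/2}.\tag{5.3}$$
For $j\in H_3\setminus S_0$, the right side of (5.2) is $O(\alpha^{-1/3})$. Hence
$$|x_j^\top\widetilde\beta|\ge|u_j|-\epsilon\tau-1\ge|u_j|/2+1.$$

Now take any $\beta=\widetilde\beta+\Delta\in\mathcal B$, and put $r_i(\beta)=(\ell_i'-\widetilde\ell_i')(x_i^\top\beta)$. Always $|r_i|\le2|y_i|$. Outside $S_0$, these residuals vanish except on
$$S(\beta)=\{j\in H_3\setminus S_0:|x_j^\top\beta|<1\}.$$
On that set $|x_j^\top\Delta|\ge|u_j|/2\ge\max(1,c|y_j|)$, because $|y_j|\le|u_j|+\tau$ and $|u_j|>3\epsilon\tau$. Using $\|X_H\|^2\le2d$, we obtain
$$\Big\|\nabla\ell(\beta)-\nabla\widetilde\ell(\beta)-\sum_{i\in S_0}r_i(\beta)x_i\Big\|\le Cd\|\Delta\|,\qquad|S(\beta)|\le2d\|\Delta\|^2.\tag{5.4}$$

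**Proof of Theorem 4.6, part 1.** Let $m=de^{-(1-10\epsilon)\tau^2/2}$. By (5.3) and Hölder's inequality,
$$\mathbb E\sum_{i\in S_0}(1+y_i^2)\le CNe^{-(1-9\epsilon)\tau^2/2}=o(m).$$
So w.h.p. this sum is at most $m/6$.

If $\beta\in\mathcal B$ is stationary, (5.4) and strong concavity give $\|\Delta\|\le C\sqrt{dm}/N$, and then $|S(\beta)|\le Cm/\alpha^2$. Thus $r(\beta)$ has at most $m/3$ nonzero entries, each of size at most $\sqrt N$. Rounding them toward zero to multiples of $1/N$ leaves at most $(1+2N^{5/2})^{m/3}\le N^m$ possibilities.

At a stationary point, $\nabla\widetilde\ell(\beta)=-\sum_{i\in H}r_i(\beta)x_i$. By strong concavity, two stationary points with the same rounding are within $C\sqrt{d|H|}/N^2<1/N$ of each other. Lemma 5.3 gives $\mathcal N\le2N^m$, and $\epsilon$ was arbitrarily small. ∎

### 5.5. Proofs of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** For small $\epsilon$, (5.3) gives $\mathbb E|S_0|\to0$, so w.h.p. $S_0$ is empty. By (5.4) and strong concavity, $\widetilde\beta$ is then the unique stationary point of $\ell$ in $\mathcal B$. Lemma 5.3 gives part 1, with $\widehat\beta=\widetilde\beta$.

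W.h.p. $\max_i|v_i|\le\sqrt{2\log N}\le\tau$, so $\Lambda\le2\log N+7\epsilon\alpha$. By (5.4),
$$M_N(\beta)-\widehat\beta=\widehat\Sigma^{-1}\big\{\widehat\Sigma\Delta+\nabla\widetilde\ell(\beta)/N\big\}+o(1)\|\Delta\|.$$
Integrating (5.1) along the segment from $\widehat\beta$ to $\beta$ bounds its norm by $(\rho_d+8\epsilon)\|\Delta\|$. Since $\epsilon$ is arbitrarily small, this proves part 2 and the upper bound in part 3.

The spectral radius equals
$$\max_{\nu\ne0}\ \frac{\sum_iw(y_i,x_i^\top\widehat\beta)(x_i^\top\nu)^2}{\sum_i(x_i^\top\nu)^2}.$$
By Lemma 5.2(c), it is at least $1-J-o(1)$. This suffices when $\log N/\alpha\to0$. Passing to subsequences, we may therefore assume $\alpha\le C\log N$.

W.h.p. there is a heavy $j$ with $|x_j^\top\mathbf e|,|x_j^\top\mathbf f|\le1/\alpha$ and $v_j^2\ge(2-\epsilon)\log N$. Indeed, the number of such indices is binomial with mean $N^{\epsilon/2-o(1)}$. Take the first one, which lies in $H_2$ because $S_0$ is empty.

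Given $\mathcal F$ and $(x_i^\top\mathbf f)_{i\in H}$, the projection of $x_j$ on $\{\mathbf e,\mathbf f\}^\perp$ is standard Gaussian and independent of $\beta^{-j}$. Lemma 5.4 gives $\beta^{-j}\in\mathcal B^\circ$, so $x_j^\top\beta^{-j}=O_P(1/\alpha)$. As $|\ell_j'(h)|\le(1+y_j^2)|h|\le C\alpha|h|$, (5.2) gives $x_j^\top\widehat\beta=O_P(1/\alpha)$.

Hence $w(y_j,x_j^\top\widehat\beta)\ge(2-\epsilon-o(1))\log N$. Testing with $\nu=x_j/\|x_j\|$ and letting $\epsilon\downarrow0$ completes part 3. ∎

**Proof of Corollary 4.5.** Fix a snapshot $\beta'\in\mathcal B$ and put $E_t=\beta^{(t)}-M_N(\beta')$. Then
$$E_{t+1}=(I-\eta\widehat\Sigma)E_t+\eta(\widehat\Sigma-x_ix_i^\top)(E_t-E_0).$$
The last term is conditionally centered, with second moment at most $4\eta^2R(\|E_t\|^2+\|E_0\|^2)$. For small $\epsilon$ this gives
$$\mathbb E\|E_{t+1}\|^2\le(1-\eta)\mathbb E\|E_t\|^2+4\eta^2R\|E_0\|^2.$$
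Averaging over $t\in\{1,\dots,T\}$ bounds the output's mean squared distance from $M_N(\beta')$ by $5\epsilon^2\|E_0\|^2$.

Since $\|E_0\|\le2\|\beta'-\widehat\beta\|$, the expected distance to $\widehat\beta$ contracts by $q=\rho_d+6\epsilon<1$. The process $q^{-l}\|\beta_l-\widehat\beta\|$, stopped when it exceeds $\delta/2$, is thus a nonnegative supermartingale. The maximal inequality gives the claim. ∎

### 5.6. Proof of Theorem 4.6, Part 2

We show that every labeling of a certain set of observations is nearly realized by a local maximum.

Fix $\epsilon\in(0,1/4]$ and suppose $m=de^{-(1+4\epsilon)\tau^2/2}\ge1$. Define
$$B=\big\{i:\ |x_i^\top\mathbf e|\le1/\alpha,\ \ |x_i^\top\mathbf f|\le1/\alpha,\ \ (1+\epsilon)\tau\le y_i\le2\tau\big\}.$$
The condition on $y_i$ forces $i\in H$. Given $\mathcal F$, the condition on $x_i^\top\mathbf f$ is therefore an independent thinning. So $n=|B|$ is binomial, with mean at least
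$$cN\alpha^{-2}\exp\{-((1+\epsilon)\tau+2)^2/2\}\ge me^{\epsilon\tau^2/2}.$$
In particular, $n\ge2m$ w.h.p.

Choose $a_0>0$ with $\operatorname{sech}^2a_0>1/(1+\epsilon)$. Let $\pi$ be a smooth function equal to $c_0>0$ on $(-\infty,-a_0]$ and to zero on $[a_0,\infty)$. By scaling $\pi$ down, we arrange that $|\pi'|\le1$ and that
$$F(a)=\log\cosh a-\pi(a)\quad\text{satisfies}\quad F''\ge\frac1{1+\epsilon}\ \text{ on }[-a_0,a_0].$$
Then $F$ is convex on $\mathbb R$. For $z\in\{\pm1\}^B$, let $\beta_z$ maximize
$$\ell_z(\beta)=\ell(\beta)-\sum_{i\in B}\pi(z_iy_ix_i^\top\beta)$$
over $\mathcal B$, and let $\widehat\beta$ maximize $\ell$ over $\mathcal B$. By Lemma 5.4, all these points lie in $\mathcal B^\circ$.

**Step 1: each $\beta_z$ is a local maximum of $\ell$.** Suppose $|y_ix_i^\top\beta_z|\le a_0$ for some $i\in B$. Put $\nu=x_i/\|x_i\|$, so that $\mathbf e^\top\nu=o(1)$. Apart from their quadratic parts, the other heavy terms of $\ell_z$ are convex. Lemma 5.2 gives
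$$\frac1N\nu^\top\nabla^2\ell_z(\beta_z)\nu\ge-1+(1-J)+\frac{y_i^2\|x_i\|^2}{(1+\epsilon)N}-o(1)\ge\epsilon J-o(1).$$
This is impossible at an interior maximum.

Hence $|y_ix_i^\top\beta_z|>a_0$ for all $i\in B$. The penalty is then constant near $\beta_z$, so $\beta_z$ is a local maximum of $\ell$. With $\operatorname{dist}$ the Hamming distance,
$$\ell(\beta_z)-\ell_z(\beta_z)=c_0\operatorname{dist}\big(z,\operatorname{sign}(X_B\beta_z)\big).\tag{5.5}$$
The same curvature argument gives $|y_ix_i^\top\widehat\beta|>a_0$ for all $i\in B$.

**Step 2: approximate rotation invariance.** Let $\ell_{-B}$ omit the observations in $B$. Put $U(\beta)=\max_{\mathcal B^\circ}\ell_{-B}-\ell_{-B}(\beta)$ and
$$D(\psi)=\min_{\beta\in\mathcal B^\circ}\big\{2U(\beta)+\|\psi-X_B\beta\|^2\big\}^{1/2}.$$
We claim that w.h.p., uniformly over $\psi,\psi'\in[-2\tau,2\tau]^n$ with $\|\psi\|=\|\psi'\|$,
$$|D(\psi)^2-D(\psi')^2|\le Cn\alpha^{-1/2}.\tag{5.6}$$

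Condition on $\mathcal F$, on $(x_i^\top\mathbf f)_{i\in H}$ and on $(x_i)_{i\notin B}$. Then $B$ and $U$ are fixed. The rows of $X_B$, projected on $\{\mathbf e,\mathbf f\}^\perp$, form a standard Gaussian matrix $G$ on that subspace, and $G\beta^\circ=0$.

Define $D_G$ by replacing $X_B\beta$ with $G(\beta-\beta^\circ)$. The definition of $B$ gives $|D-D_G|\le C\sqrt n/\alpha$. The function $D_G(\psi)$ is $1$-Lipschitz in $\psi$, and $\alpha^{-2}$-Lipschitz in $G$ for the Frobenius norm. For orthogonal $O$ we have $D_{OG}(O\psi)=D_G(\psi)$, so its conditional mean depends only on $\|\psi\|$. Evaluating at a zero of $U$ bounds that mean by $3\tau\sqrt n$.

Take a grid of spacing $1/\alpha$ in the cube. It has at most $\alpha^{2n}$ points. By Gaussian concentration, $D_G$ is within $\sqrt n/\alpha$ of its mean at all of them, except with probability $2\alpha^{2n}e^{-n\alpha^2/2}\to0$. The Lipschitz bound extends this to the whole cube with error $3\sqrt n/\alpha$. Thus $|D(\psi)-D(\psi')|\le C\sqrt n/\alpha$ and $D\le C\tau\sqrt n$, which proves (5.6).

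**Step 3: every labeling costs $o(n)$.** For $i\in B$, put
$$a_i=y_ix_i^\top\widehat\beta,\qquad t_i=\tanh|a_i|,\qquad b_i=\log\cosh a_i-t_i|a_i|.$$
Since $|a_i|>a_0$, the tangent to the convex function $F$ at $|a_i|$ gives $F(a)\ge t_ia+b_i$ for all $a$.

Let $\psi_i=\operatorname{sign}(a_i)t_iy_i$ and $\psi_i^z=z_it_iy_i$. These vectors lie in the cube and have equal norms. Put
$$\Gamma=\max_{\mathcal B^\circ}\ell_{-B}+\sum_{i\in B}b_i+\frac{\|\psi\|^2}2.$$
Completing the square gives
$$\ell(\widehat\beta)=\Gamma-U(\widehat\beta)-\tfrac12\|\psi-X_B\widehat\beta\|^2\le\Gamma-\tfrac12D(\psi)^2.$$
The tangent inequality gives
$$\ell_z(\beta_z)\ge\max_{\beta\in\mathcal B^\circ}\Big\{\Gamma-U(\beta)-\tfrac12\|\psi^z-X_B\beta\|^2\Big\}=\Gamma-\tfrac12D(\psi^z)^2.$$
By (5.5), (5.6) and $\ell(\beta_z)\le\ell(\widehat\beta)$,
$$\operatorname{dist}\big(z,\operatorname{sign}(X_B\beta_z)\big)\le Cn\alpha^{-1/2}\quad\text{for every }z.$$

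**Step 4: counting.** Hamming balls of radius $o(n)$ around the sign patterns of these local maxima cover $\{\pm1\}^n$. Each ball has $2^{o(n)}$ points, so at least $2^{(1-o(1))n}$ patterns occur.

By Step 1, two of these maxima with different patterns are at distance at least $a_0/(\tau\sqrt{2d})\ge c/\sqrt N$. Therefore
$$\log\mathcal N\ge(1-o(1))\,n\log2\ge m.$$
Replacing $4\epsilon$ by $\epsilon$ completes the proof. ∎

## 6. Conclusions and Future Work

In mixture of linear regression, the sample Q-function inherits first-order stability with $\gamma<\mu$ only when $N$ exceeds $2\omega_s\log N/J$, to first order. In the dense regime, this is also the point at which the likelihood loses its extra local maxima and EM computes the MLE from almost every start.

Our results fix the signal-to-noise ratio, and our upper bound on the count does not distinguish maxima closer than $1/N$. In the sparse regime we determine the stability constant, but not the number of fixed points of the truncated iteration. That number, and the probability that randomly initialized EM finds the MLE below the threshold, remain open.
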